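# Primal–Dual Facet Enumeration from a Single Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex polytope can be specified by its vertices or by its facets, and one often has to compute one list from the other. Bremner, Fukuda and Marzetta proved that, for a facet-hereditary family of polytopes, a successively polynomial vertex enumeration algorithm yields a successively polynomial facet enumeration algorithm. We give a shorter proof under the same conventions: arithmetic has unit cost, and polytopes contain the origin in their interior. The proof rests on one lemma. A single greedy pass through the known facets either shows that they imply a given valid inequality, or leaves a remainder from which Gaussian elimination produces a new facet. This lemma replaces both the separation step and the preprocessing of the original proof. For $n$ points and $m$ facets in dimension $d$, the work outside vertex enumeration is $O(mnd^2+m^2d)$, as in the original.

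## 1 Introduction

*Vertex enumeration* asks for the vertices of a polytope given its facet inequalities, and *facet enumeration* asks for the reverse. An algorithm for either problem is *successively polynomial* if, for every $k$, it produces its $k$th output or finishes within time polynomial in $k$ and the input size. As in [3], size is the number of real numbers in the input, arithmetic operations and comparisons have unit cost, and the dimension is not fixed. Polytopes are full dimensional, with the origin in their interior.

Bremner, Fukuda and Marzetta [3] showed that a successively polynomial vertex enumeration algorithm can be used to enumerate facets, provided it works on every bounded intersection of facet halfspaces of the input. Their *primal–dual* method keeps a list of known facets and looks for a *witness*, a vertex of the polytope defined by the list that is not an input point. Each witness leads to another facet.

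Two tasks make up most of their proof, and both must be done without a general linear programming algorithm. The first is to find a facet that cuts off the witness. They use a pivoting procedure that never decreases an objective function, transferred by polarity [3, Lemmas 1–3]. The second is to find an initial list with bounded intersection. They cut off rays until the intersection is pointed, and then bound it with the polar form of a recursive algorithm for Carathéodory's theorem [3, Lemmas 4–8].

We keep their search for witnesses and handle both tasks with one procedure. The point is that *any* new facet is progress, so we need not solve a separation problem or a Carathéodory problem. It is enough to have a test for whether the known facets imply an inequality, and the test may fail whenever it likes, as long as each failure produces a new facet. Repeating the test on the sides of a bounding box gives a bounded intersection. Applying it to an inequality violated by a witness forces a failure. The argument uses no polarity, recursion or monotone pivoting, and none of the lemmas of [3].

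The operations inside the test are known. Subtracting a multiple of one vector from another so as to gain a zero and preserve signs underlies Rockafellar's conformal decomposition [9] (see also [8, Lemma 2]) and the usual algorithm for Carathéodory's theorem [5]. The closest precedent we know for our greedy pass is the normal form procedure that Hemmecke uses to compute extreme rays [6, Algorithm 4.2]. Turning a supporting hyperplane into a facet is the first step of gift wrapping [4, 10], which also lies behind [3, Lemma 2]. Our contribution is the observation that these two operations, performed in succession, supply everything the theorem needs.

Related work reduces enumeration to verifying that two descriptions agree [1]. Joswig and Ziegler [7] give a self-dual homological test for this, which is polynomial for simple and for simplicial polytopes. Their test does not give the theorem for arbitrary facet-hereditary families.

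### Notation

The input is a set $V$ of $n$ points in $\mathbb{R}^d$, not necessarily in convex position, such that $P=\operatorname{conv}V$ has the origin in its interior. We write inequalities as $g(x)\ge 0$ with $g$ an affine function. The affine functions form a vector space with basis $1,x_1,\dots,x_d$, and are stored by their coefficients. We call $g$ *valid* if $g\ge0$ on $V$, and put
$$Z(g)=\{\,v\in V\mid g(v)=0\,\}.$$
Since the origin is interior to $P$, a nonzero $g$ has $Z(g)\ne V$, and a nonzero valid $g$ has $g(0)>0$.

We identify a *facet* of $P$ with its defining function: a valid $h$ with $h(0)=1$ such that $Z(h)$ contains $d$ affinely independent points. The set of facets is $\mathcal H(P)$ and its size is $m$. For $H\subseteq\mathcal H(P)$ let
$$\mathcal P(H)=\{\,x\mid h(x)\ge0\text{ for all }h\in H\,\}\supseteq P.$$
Each $h\in H$ also defines a facet of $\mathcal P(H)$, so this description is non-redundant.

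We use three textbook facts (see e.g. [11]). A polytope is the convex hull of its vertices. A point $w\in\mathcal P(H)$ is a vertex exactly when the members of $H$ that vanish at $w$ have no other common zero. Finally, $\mathcal P(H)=P$ only if $H=\mathcal H(P)$.

## 2 A Primal–Dual Algorithm

A family $\Gamma$ of polytopes is *facet-hereditary* if $\mathcal P(H)\in\Gamma$ whenever $P\in\Gamma$, $H\subseteq\mathcal H(P)$ and $\mathcal P(H)$ is bounded. Our goal is the main theorem of [3].

**Theorem 1 (Bremner, Fukuda and Marzetta)** *Let $\Gamma$ be a facet-hereditary family of polytopes. If vertex enumeration for $\Gamma$ has a successively polynomial algorithm, then so does facet enumeration for $\Gamma$.*

We need the following lemma, which is proved in Section 2.1.

**Lemma 1 (NewFacet)** *Given $V$, a set $H\subseteq\mathcal H(P)$ and an affine function $c$, the procedure* NewFacet$(c,H)$ *runs in time $O(nd^2+|H|d)$ and returns either a facet in $\mathcal H(P)\setminus H$ or the answer "implied". In the latter case*
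$$c(x)\ \ge\ \min_{v\in V}c(v)\qquad\text{for all }x\in\mathcal P(H).\tag{1}$$

Algorithm 1 uses this procedure in both of its loops. The witnesses and the choice of $c$ in the second loop come from [3].

**Algorithm 1** Facets$(V)$

```
H ← ∅
for c ∈ { x_1, −x_1, …, x_d, −x_d } do
    while NewFacet(c, H) returns a facet h do
        output h and add it to H
    endwhile
endfor
while 𝒫(H) has a vertex w ∉ V do
    c ← the sum of the members of H that vanish at w
    h ← NewFacet(c, H)
    output h and add it to H
endwhile
```

*Proof of Theorem 1.* Let $P\in\Gamma$. Each call in the first loop finds a new facet or disposes of one of the $2d$ functions $\pm x_i$, so that loop ends. From then on (1) holds for all these functions, because $\mathcal P(H)$ only shrinks. Hence $\mathcal P(H)$ is bounded and belongs to $\Gamma$.

To evaluate the condition of the second loop, run the vertex enumeration algorithm on $\mathcal P(H)$ until it finishes or has produced $n+1$ vertices, and compare its output with $V$. Among $n+1$ vertices one must lie outside $V$. So we find a witness $w$ whenever one exists, in time polynomial in $n$, $|H|$ and $d$.

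The resulting function $c$ is zero at $w$ and positive on the rest of $\mathcal P(H)$, which includes $V$. Thus (1) fails at $x=w$, and NewFacet must return a new facet. The second loop therefore ends as well. At that point every vertex of $\mathcal P(H)$ lies in $V$, so $\mathcal P(H)=P$ and $H=\mathcal H(P)$.

Before the $k$th output there are at most $k+2d$ calls to NewFacet and at most $k$ witness searches, all with $|H|<k$. The same holds for termination, with $k=m+1$. The time spent is polynomial in $k$, $n$ and $d$. $\square$

The same algorithm gives the quantitative form of the theorem. We count its operations in Section 2.2.

**Theorem 2** *Let $\Gamma$ be facet-hereditary. Suppose that, for each $d$-polytope in $\Gamma$ given by its $j$ facets, we can list $k$ vertices (or all of them, if there are fewer) in time $O(f(k,j,d))$. Then the $m$ facets of a $d$-polytope in $\Gamma$ given by $n$ points can be listed in time*
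$$O\Big(mnd^2+m^2d+\sum_{j=d+1}^{m}f(n+1,j,d)\Big).$$

This differs from the bound printed in [3, Theorem 2] in two respects. We omit a term $nd^3$, which is dominated by $mnd^2$. We also include the term $j=m$, whereas the sum there stops at $m-1$ facets. That term pays for the last, unsuccessful search for a witness, which the algorithm of [3] performs too.

### 2.1 Finding Facets without Separation

Let $g$ be valid and let $u$ be any nonzero affine function. To *reduce $g$ by $u$*, choose a *pivot point* $v\in V\setminus Z(u)$ minimizing $|g(v)/u(v)|$, and set
$$g\leftarrow g-tu,\qquad\text{where } t=g(v)/u(v).$$
This takes time $O(nd)$. By the choice of $v$, the old function $g$ satisfies $|t\,u(y)|\le g(y)$ for every $y\in V$. Consequently:

> $(*)$ After a reduction, $g$ is still valid, keeps all its zeros in $V$, and vanishes at the pivot point. If $u$ is valid, then $t\ge0$.

Algorithm 2 reduces first by known facets, and then by the rows of a Gaussian elimination.

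**Algorithm 2** NewFacet$(c,H)$

```
g ← c − min { c(v) | v ∈ V }
for h ∈ H do
    if Z(g) ⊆ Z(h) then reduce g by h
endfor
if g = 0 then return "implied"
extend g to a basis g, u_1, …, u_d of the affine functions
for i = 1, …, d do
    reduce g by u_i, and let v_i be the pivot point
    subtract multiples of u_i from u_(i+1), …, u_d to make them vanish at v_i
endfor
return g / g(0)
```

*Proof of Lemma 1.* Initially $g$ is valid and $Z(g)$ is nonempty. By $(*)$, $g$ stays valid and $Z(g)$ never shrinks. If the answer is "implied", then the first loop has written $c-\min_V c$ as a nonnegative combination of members of $H$, which gives (1). Suppose instead that a function is returned.

*It is not in $H$.* Just after $h\in H$ has had its turn, $Z(g)\not\subseteq Z(h)$: either the inclusion was already false, or the pivot point now lies in $Z(g)\setminus Z(h)$. This remains so to the end, so the returned function differs from $h$.

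*It is a facet.* The second loop applies elementary row operations to $g,u_1,\dots,u_d$, so these functions remain a basis. In particular none becomes zero, and every step is defined. The final $g$ is valid, nonzero, and vanishes at $v_1,\dots,v_d$. The elimination ensures that $u_i(v_i)\ne0$ and that $u_j(v_i)=0$ for $j>i$, so the matrix $(u_j(v_i))$ is nonsingular. An affine dependence among the $v_i$ would make it singular. Hence the $v_i$ are affinely independent, and $g/g(0)$ is a facet.

*Running time.* Since $h$ is valid, $Z(g)\subseteq Z(h)$ holds exactly when $h$ vanishes at the centroid of $Z(g)$. Given the centroid, each test costs $O(d)$. A reduction in the first loop adds to $Z(g)$ a point outside the hyperplane $h=0$, which contained $Z(g)$ before. This raises the dimension of $\operatorname{aff}Z(g)$, so it happens at most $d$ times. There are thus at most $2d$ reductions in all, each costing $O(nd)$ including recomputation of the centroid. For $u_1,\dots,u_d$ we take $1,x_1,\dots,x_d$, omitting one that occurs in $g$ with nonzero coefficient. The elimination costs $O(d^3)$, and $d<n$. The total is $O(nd^2+|H|d)$. $\square$

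This completes the proof of Theorem 1.

### 2.2 Counting Operations

*Proof of Theorem 2.* Algorithm 1 calls NewFacet $m+2d=O(m)$ times, at a total cost of $O(mnd^2+m^2d)$. This also covers forming the sums $c$. Vertex enumeration is called at most once for each value $j$ of $|H|$, and $d+1\le j\le m$ because $\mathcal P(H)$ is bounded.

It remains to pay for comparing each returned list $W$ of vertices with $V$. Sorting would cost $O(nd\log n)$ per search. The following bookkeeping avoids the logarithm.

Maintain the set $U$ of points of $V$ that are vertices of $\mathcal P(H)$. To do so, keep for each $v\in V$ an echelon basis for the normals of the known facets through $v$; then $v\in U$ exactly when this basis has $d$ elements. Each pair of a point and a facet costs $O(d^2)$, for a total of $O(mnd^2)$.

If $|W|\le|U|$, then $|W|\le n$, so $W$ is the complete vertex list. Hence $W=U$ and there is no witness. If $|W|>|U|$, any point of $W\setminus U$ is a witness. To find one, split copies of both sets at the lexicographic median of $W$, keep a side on which $W$ has more points than $U$, and repeat until one point of $W$ and none of $U$ remain. A median can be found with linearly many comparisons [2], and the sizes decrease geometrically. So this takes $O(n)$ comparisons of cost $O(d)$ each, or $O(mnd)$ time over all searches. $\square$

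## 3 Conclusions

The primal–dual theorem follows from an implication test whose failures are paid for by the output. The subroutines of [3] guarantee more: an initial list of at most $2d$ facets, and a new facet that cuts off a prescribed witness. We have not proved these two guarantees for our procedure, and neither theorem needs them. We have also not treated the specialized pivoting algorithms of [3, Sections 3 and 4].

The hereditary hypothesis is used only to run vertex enumeration on the intermediate polytopes. Our argument does not address the question, raised in [3], of whether it can be dropped.
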